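# OPTIMAL RATES FOR THE NULL DENSITY AND THE PROPORTION OF NONNULL EFFECTS WITH TEST STATISTICS OF GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

Cai and Jin (2010) found the minimax rates for estimating a Gaussian null and the proportion of nonnull effects from $n$ scalar test statistics. Their effects have a characteristic function decaying like $|t|^{-\alpha}$ with $\alpha>2$, and their proportion is at most $\eta=\varepsilon_0n^{-\beta}$ with $\beta<1/2$. We extend this theory to $d$-dimensional statistics with unknown null mean and covariance, for every $\alpha>0$ and without moment conditions.

Dimension turns out to help. If $d\le n^{1-\kappa}$ and $n\eta^2d^{-\alpha/2}\ge n^{\kappa}$ for some fixed $\kappa>0$, the minimax mean squared error for the proportion is of order $\eta^2(d\log n)^{-\alpha}$ for $d\le\log n$, and $\eta^2d^{-\alpha/2}(\log n)^{-3\alpha/2}$ for $d>\log n$. Under truncated quadratic losses, we obtain matching bounds for the proportion, the null mean and the null covariance in three regimes: bounded $d$ and any $\eta\le\varepsilon_0<1$; $d=n^{o(1)}$ and $\beta<1/2$; and $d=\lceil n^\gamma\rceil$ with $0<\gamma<1$ and $0\le\beta\le1$. In the first two regimes a single estimator is optimal. It needs only $\varepsilon_0$ and an upper bound on $\alpha$.

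## 1. Introduction

Many procedures for large-scale multiple testing take two quantities as input: the distribution of the test statistics under the null, and the proportion of hypotheses that are false. Examples are the local false discovery rate of Efron et al. (2001) and the compound decision rule of Sun and Cai (2007). Efron (2004) showed that the null distribution often has to be learned from the data. When each gene or variant is measured under many conditions, as in Urbut et al. (2019), the statistic attached to a hypothesis is a vector, and the null has a whole covariance matrix to be learned.

We observe independent copies $X_1,\dots,X_n\in\mathbb R^d$ of

$$X=u_0+\Sigma_0^{1/2}(Z+\theta W),\tag{1.1}$$

where $Z\sim N(0,I)$, $\theta\sim\mathrm{Bernoulli}(\varepsilon)$ and $W\sim G$ are independent. The *null distribution* is $N(u_0,\Sigma_0)$, the *proportion* is $\varepsilon$, and $G$ is the distribution of the standardized effects. All of them are unknown. The nonnull component can be any mixture of normal laws whose covariances dominate $\Sigma_0$.

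For $d=1$, Cai and Jin (2010), building on Jin and Cai (2007), considered effects whose characteristic function decays like $|t|^{-\alpha}$, and $\varepsilon\le\eta=\varepsilon_0n^{-\beta}$. They showed that the minimax mean squared errors for $\varepsilon$, $u_0$ and the null variance have the orders

$$\eta^2(\log n)^{-\alpha},\qquad \eta^2(\log n)^{-\alpha-1},\qquad \eta^2(\log n)^{-\alpha-2}.\tag{1.2}$$

With an unknown null, their result needs $\alpha>2$, $\beta<1/2$, at least four bounded moments, and a decay condition on the derivative of the characteristic function. The admissible range of their tuning parameter depends on $\beta$.

Later work has mostly removed the smoothness assumption. For scalar data, Comminges et al. (2021) and Kotekal and Gao (2024) obtained rates for the null parameters with arbitrary effects. The latter paper covers every proportion below $1/2$ and adapts to it. Carpentier and Verzelen (2019) studied estimation of sparsity, Carpentier et al. (2021) one-sided effects, and Wang, Chai and Gao (2026) confidence intervals. For vector data, Diakonikolas et al. (2025) estimated the null mean with arbitrary effects and known covariance. With smooth effects, Gugushvili, van Es and Spreij (2011) treated the proportion for scalar data and a known noise law. None of these results describes how smoothness and dimension interact.

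In this paper we determine that interaction. The first rate in (1.2) is replaced by

$$\eta^2\Big(\frac{L+d}{d^2L^3}\Big)^{\alpha/2},\qquad L=\log\big(e+n\eta^2d^{-\alpha/2}\big).\tag{1.3}$$

The other two are obtained by dividing (1.3) by $L$ and by $L^2$ and adding parametric terms. These expressions are lower bounds for all $n$, $d$ and $\eta$. For the null parameters they are attained in the three regimes listed in the abstract. For the proportion, (1.3) is attained when $d$ is bounded, and when $d\le n^{1-\kappa}$ and $n\eta^2d^{-\alpha/2}\ge n^\kappa$. We also find the different rate that takes over in very sparse problems of polynomial dimension. Thus the nonparametric part of the risk falls polynomially in $d$, and the exponents of both $d$ and $L$ change at $d\asymp L$. For $d=1$ we recover (1.2) without the side conditions listed above, and extend it to every sparsity level.

Several tools come from earlier work. Carpentier et al. (2021) composed Chebyshev polynomials with an exponential, and matched moments by a Hahn–Banach argument in the tradition of Lepski, Nemirovski and Spokoiny (1999). We apply both devices to the squared length of an effect, and the power $L^3$ in (1.3) is akin to the one in their one-sided problem. Weights of the form $\exp(-\|x\|^2/\sqrt d)$ were used by Diakonikolas et al. (2025). Analyzing a minimum distance estimator through a modulus of continuity goes back to Donoho and Liu (1988). The main new ingredients are a stability inequality with the sharp dependence on $d$ (Lemma 5.6) and a least favorable pair that meets it.

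Section 2 treats the null parameters and Section 3 the proportion. Section 4 discusses what remains open. The theorems are proved in Section 5 and the technical lemmas in the Appendix.

## 2. Estimating the null parameters: Lower bounds and estimators that attain them

Write $\vartheta=(\varepsilon,u_0,\Sigma_0,G)$, let $P_\vartheta$ be the law of (1.1), and let $P_n$ be the empirical measure. We write $Pg=\int g\,dP$. The Euclidean and operator norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the characteristic function of $G$ by $\hat G$.

**Definition 2.1.** Fix $\varepsilon_0\in(0,1)$. Let $\mathcal F$ be the set of all $\vartheta$ with $\varepsilon\le\varepsilon_0$ and $\Sigma_0$ positive definite. For $\alpha,A>0$ and $\eta\in(0,\varepsilon_0]$, let

$$\mathcal F_0=\mathcal F_0(\alpha,A,\eta;d)=\big\{\vartheta\in\mathcal F:\ \varepsilon\le\eta,\ \ |\hat G(t)|\le A\|t\|^{-\alpha}\text{ for all }t\ne0\big\}.$$

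The null parameters are unrestricted, so we use the affine invariant truncated losses

$$\ell_u=\|\Sigma_0^{-1/2}(\hat u_0-u_0)\|^2\wedge1,\qquad \ell_F=\|\Sigma_0^{-1/2}\hat\Sigma_0\Sigma_0^{-1/2}-I\|_F^2\wedge1,$$

and $\ell_{op}$, which is $\ell_F$ with the operator norm. The minimax risks over $\mathcal F_0$ are denoted by $R^u$, $R^F$ and $R^{op}$. By the formula for the Hellinger affinity of two normal laws, $\ell_u+\ell_F$ is within universal factors of the squared Hellinger distance between the estimated and true null densities.

For $d=1$, the class of Cai and Jin (2010) is contained in $\mathcal F_0$ with a different $A$. Here we read their decay condition as uniform in $t$, which is how their proofs use it. Their null parameters lie in a compact set, so after projecting the estimators onto that set our upper bounds also hold for the untruncated squared errors.

The rates are expressed through

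$$N=n\eta^2d^{-\alpha/2},\qquad L_j=\log(e+N/d^j),\qquad L=L_0,\qquad \Psi(K)=\eta^2\Big(\frac{K+d}{d^2K^3}\Big)^{\alpha/2}.$$

Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$, $A$, $\varepsilon_0$ and, where they occur, $m$ and $\kappa$.

### 2.1. Lower bounds for the minimax risks

We first explain informally where $\Psi$ comes from. A sample can reveal about $K\asymp L$ moments of $\|W\|^2$ on an interval of length $\sqrt{K(K+d)}$. The null sits at the endpoint $0$ of this interval, where polynomials of degree $K$ resolve a fraction $K^{-2}$ of its length. Effects can therefore be confused with the null up to the radius $r_K$ given by

$$r_K^2=K^{-3/2}\sqrt{K+d}.\tag{2.1}$$

The smoothness condition lets $G$ put mass of order $(r_K^2/d)^{\alpha/2}$ at that scale, and $\Psi(K)=\eta^2(r_K^2/d)^\alpha$.

**Theorem 2.1.** *Fix $\alpha,A>0$ and $\varepsilon_0\in(0,1)$. For all $n,d\ge1$ and $\eta\in(0,\varepsilon_0]$,*

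$$R^u\ge c\Big(\frac{\Psi(L)}{L}+\frac dn\wedge1\Big),\qquad R^{op}\ge c\Big(\frac{\Psi(L)}{L^2}+\frac dn\wedge1\Big),\qquad R^F\ge c\Big(\frac{\Psi(L)}{L^2}+\frac{d^2}n\wedge1\Big).$$

### 2.2. An adaptive estimator

For a class $\mathcal C$ of sets, define the pseudometric

$$\rho_{\mathcal C}(P,P')=\sup_{D\in\mathcal C}\big|P(D)^{3/4}-P'(D)^{3/4}\big|.$$

We write $\rho$ when $\mathcal C$ consists of the sets $\{x:q(x)>0\}$ with $q$ a polynomial of degree at most two. The power $3/4$ gives extra weight to rare events. This lets us integrate functions that have moderate moments but a very large supremum.

Fix an integer $m\ge1$. For integers $K\ge1$, put

$$b_K^*(\vartheta)=\varepsilon\Big(\sup_{\|t\|\ge\sqrt K}|\hat G(t)|+e^{-K}\Big),$$

$$b_K(\vartheta)=\begin{cases}b^*_K(\vartheta),&d<4m,\\[2pt] \varepsilon\,\sup_{a\in\mathbb R^d}E\min\{1,(r_K/\|W-a\|)^{2m}\},&d\ge4m.\end{cases}$$

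Both are nonincreasing in $K$. Let $\delta=d/\sqrt n$, and let $C_0=C_0(m,\varepsilon_0)$ be the constant of Lemma 5.6. We define $(\hat\vartheta,\hat K)$ as a minimizer, to within $\delta$, of

$$\mathcal J(\vartheta,K)=\delta^{-1}\rho^2(P_\vartheta,P_n)+b_K(\vartheta)+\delta e^{2C_0K},\qquad\vartheta\in\mathcal F,\ K\ge1.\tag{2.2}$$

Since $L^1$ is separable, the search can be restricted to a fixed countable set, so the choice can be made measurably. The estimator $\hat\vartheta$ does not use $\alpha$, $A$ or $\eta$.

**Theorem 2.2.** *Fix $\alpha\in(0,2m)$, $A>0$ and $\varepsilon_0\in(0,1)$. For all $n,d\ge1$ and $\eta\in(0,\varepsilon_0]$, the null parameters of $\hat\vartheta$ satisfy*

$$\sup_{\mathcal F_0}E\ell_u\le C\Big(\frac{\Psi(L_2)}{L_2}+\frac{d^2}n\Big),\qquad \sup_{\mathcal F_0}E\ell_F\le C\Big(\frac{\Psi(L_2)}{L_2^2}+\frac{d^2}n\Big).$$

### 2.3. Rate optimal estimators in polynomial dimension

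The term $d^2/n$ is too large for $\ell_u$ and $\ell_{op}$ when $d$ is a power of $n$. In that case we standardize the data with a pilot estimator and then make a one-step correction. The procedure is given in Section 5.3, and it uses the values of $\alpha,A,\eta$ and $\kappa$.

**Theorem 2.3.** *Fix $\alpha,A,\kappa>0$ and $\varepsilon_0\in(0,1)$. If $n^\kappa\le d\le n^{1-\kappa}$, then for all $\eta\in(0,\varepsilon_0]$,*

$$R^u\le C\Big(\frac{\Psi(L_1)}{L_1}+\frac dn\Big),\qquad R^{op}\le C\Big(\frac{\Psi(L_1)}{L_1^2}+\frac dn\Big).$$

**Corollary 2.1.** *As $n\to\infty$, the three bounds of Theorem 2.1 are the minimax rates in each of the following regimes:*

*(a) $d$ is bounded, and $\eta=\eta_n\in(0,\varepsilon_0]$ is arbitrary;*

*(b) $d=n^{o(1)}$, and $\eta=\varepsilon_0n^{-\beta}$ with fixed $\beta\in[0,1/2)$;*

*(c) $d=\lceil n^\gamma\rceil$ and $\eta=\varepsilon_0n^{-\beta}$, with fixed $\gamma\in(0,1)$ and $\beta\in[0,1]$.*

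*In (a) and (b) they are attained by $\hat\vartheta$ whenever $\alpha<2m$.*

Indeed, $L_2\asymp L$ in (a) and (b), and $d^2/n$ is negligible in (b). In (c), $N/d^j$ has the order of a power of $n$. So either $L_j\asymp L$, or $\Psi(L_j)\lesssim N/n\lesssim d^j/n$.

## 3. Estimating the proportion

Let $R^\varepsilon$ be the minimax value of $E(\hat\varepsilon-\varepsilon)^2$ over $\mathcal F_0$. The null parameters remain unknown. The boundary between moderately sparse and very sparse problems, which is $n\eta^2\asymp1$ for scalar data, moves to $N\asymp1$.

### 3.1. The moderately sparse case

**Theorem 3.1.** *Fix $\alpha,A,\kappa>0$ and $\varepsilon_0\in(0,1)$. For all $n,d\ge1$ and $\eta\in(0,\varepsilon_0]$:*

*(i) $R^\varepsilon\ge c\Psi(L)$;*

*(ii) if $\alpha<2m$, the proportion $\hat\varepsilon$ of $\hat\vartheta$ satisfies $\sup_{\mathcal F_0}E(\hat\varepsilon-\varepsilon)^2\le C(\Psi(L_2)+d^2/n)$;*

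*(iii) if $n^\kappa\le d\le n^{1-\kappa}$, then $R^\varepsilon\le C(\Psi(L)+1/n)$.*

*In particular, $R^\varepsilon\asymp\eta^2\log^{-\alpha}(e+n\eta^2)$ for bounded $d$. If $d\le n^{1-\kappa}$ and $N\ge n^\kappa$, then*

$$R^\varepsilon\asymp\begin{cases}\eta^2(d\log n)^{-\alpha},&d\le\log n,\\ \eta^2d^{-\alpha/2}(\log n)^{-3\alpha/2},&d>\log n.\end{cases}$$

This range can include $d\gg\sqrt n$, where the null density itself cannot be estimated consistently in Hellinger distance.

### 3.2. The very sparse case

For bounded $d$ and $N\le1$, Theorem 3.1 shows that no estimator has a better rate than $\hat\varepsilon=0$. In polynomial dimension the situation is different, and the logarithm moves to the numerator.

**Theorem 3.2.** *Fix $\alpha,A,\kappa>0$ and $\varepsilon_0\in(0,1)$. Suppose that $n^\kappa\le d\le n^{1-\kappa}$, $\varepsilon_0/n\le\eta\le\varepsilon_0$ and $N\le n^{-\kappa}$. Then for all sufficiently large $n$,*

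$$R^\varepsilon\asymp\eta^2\Big(\frac{\log n}{d}\Big)^{\alpha/2}+\frac\eta n.$$

The two theorems settle the proportion throughout regimes (a)–(c). In (c), the last display of Theorem 3.1 applies if $2\beta+\alpha\gamma/2<1$, and Theorem 3.2 applies if $2\beta+\alpha\gamma/2>1$. On the boundary, parts (i) and (iii) give $R^\varepsilon\asymp1/n$.

## 4. Discussion

In low dimension our proofs use the decay of $\hat G$ directly, as Cai and Jin (2010) do. For $d\ge4m$, the proof of Theorem 2.2 uses it only to bound the mass that $G$ gives to small balls. The gain from dimension comes from this bound: the estimator is affected only by effects within about $r_K$ of the null, and a smooth law in high dimension has few of them.

Some questions remain open. When $1\ll N/d^2=d^{o(1)}$, our bounds for $R^F$ can differ by a power of $\log d$. The same is true of $R^u$ and $R^{op}$ in polynomial dimension when $1\ll N/d=d^{o(1)}$. We do not determine $R^u$, $R^{op}$ or $R^\varepsilon$ in general when $d\ge n^{1-o(1)}$, or when $d\to\infty$ with both $d$ and $N$ at most $n^{o(1)}$. Finally, the results concern statistical limits. We make no claim that the estimators can be computed in polynomial time, and we report no simulations.

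## 5. Proofs of the main results

We write $\phi_\nu$ for the law $N(0,\nu I)$, $\delta_0$ for the point mass at the origin, and $p_*=1-\varepsilon_0$. For $K\ge1$,

$$(N/n)K^{-3\alpha/2}\le\Psi(K)\le2^{\alpha/2}(N/n)K^{-\alpha},\tag{5.1}$$

and $\Psi(K)\asymp\Psi(K')$ if $K\asymp K'$. Since $(e+x)^{1/2}\le C\{1+x\log^{-3\alpha/2}(e+x)\}$ for $x\ge0$, taking $x=N/d^j$ gives

$$e^{L_j/2}\,d^j/n\le C\big(\Psi(L_j)+d^j/n\big),\qquad j=0,1,2.\tag{5.2}$$

### 5.1. Proof of Theorem 2.1 and Theorem 3.1(i)

We construct a single pair of distributions in which the proportion, the mean and the covariance all differ. Put

$$K=\lceil L\rceil,\qquad Y=\frac{\sqrt{K(K+d)}}{100},\qquad\nu=\frac{Y}{dK^2},\qquad b=c_1\eta\nu^{\alpha/2},$$

where $c_1$ is a small constant. Then $\nu^2\le2\cdot10^{-4}/d$, $b^2\asymp\Psi(L)$ and $nb^2\le c_1^2N$.

We use two inequalities of V. A. Markov [see Rivlin (1990)]. If a polynomial $Q$ of degree at most $D$ satisfies $|Q|\le1$ on $[-1,1]$, then

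$$|Q^{(k)}(\pm1)|\le D^{2k}/(2k-1)!!,\qquad|Q^{(k)}(0)|\le D^k.\tag{5.3}$$

*Two signed measures.* On polynomials of degree at most $K$, with the supremum norm of $[0,Y]$, consider the linear functional $y^k\mapsto(-\nu)^kE\|Z\|^{2k}$. We have $E\|Z\|^{2k}\le d^k(2k-1)!!$. By (5.3), the norm of the functional is therefore at most $\sum_k(2K^2\nu d/Y)^k/k!=e^2$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure on $[0,Y]$ of total variation at most $e^2$. Spread the mass at each $y$ uniformly over the sphere $\|w\|^2=y$. This gives a signed measure $\omega$ on $\mathbb R^d$ whose moment generating function has the same Taylor expansion as $e^{-\nu\|t\|^2/2}$ up to order $2K$.

Let $e_1$ be the first coordinate vector. Let $\xi=N(bK^{-1/2}e_1,\ bK^{-1}e_1e_1^T)$, and denote its moment generating function by $M$. Expand $1/M(t)-1=\sum_{k\ge1}a_kt_1^k$. On polynomials of degree at most $2K$ on $[-\sqrt K/10,\sqrt K/10]$, the functional $Q\mapsto\sum_ka_kQ^{(k)}(0)$ has norm at most

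$$\sum_{k\ge1}|a_k|(20\sqrt K)^k\le e^{220b}-1,$$

again by (5.3). So there is a signed measure $\zeta$ on that segment of the first axis, of total variation at most $Cb$, whose moment generating function agrees with $1/M-1$ up to order $2K$.

*The pair.* Put $p_2=1-\eta$, $p_1=p_2+b$ and $\sigma=\omega*(p_1\zeta+b\delta_0)$. The measure $\sigma=\sigma_+-\sigma_-$ has total mass $b$ and total variation at most $Cb\le\eta/2$. For a large constant $s$, let $\Gamma=\{\eta-\sigma_+(\mathbb R^d)\}\phi_s$, and define

$$\pi_1=\phi_\nu*\sigma_-+\Gamma,\qquad\pi_2=\phi_\nu*\sigma_++\Gamma,$$

$$P_1=\phi_1*(p_1\delta_0+\xi*\pi_1),\qquad P_2=\phi_1*\xi*(p_2\delta_0+\pi_2).$$

These are probability laws of the form (1.1). Their proportions are $\eta-b$ and $\eta$, and their nulls are $\phi_1$ and $\phi_1*\xi$. Moreover,

$$|\hat\pi_i(t)|\le Cbe^{-\nu\|t\|^2/2}+\eta e^{-s\|t\|^2/2}\le C\eta(c_1+s^{-\alpha/2})\|t\|^{-\alpha}.$$

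Both null covariances lie between $I$ and $2I$. Hence both laws belong to $\mathcal F_0$ if $c_1$ is small and $s$ is large.

*The $\chi^2$-distance.* We have $P_2-P_1=\phi_1*\Xi$, where

$$\Xi=p_2(\xi-\delta_0)-b\delta_0+\xi*\phi_\nu*\omega*(p_1\zeta+b\delta_0).$$

Up to order $2K$, the moment generating function of $\Xi$ equals $p_2M-p_1+M\{p_1(1/M-1)+b\}=0$.

For a signed measure $\mu$ with moment tensors $\mu_{[k]}=\int w^{\otimes k}d\mu$, define

$$|\mu|_a^2=\sum_{k\ge0}\frac{a^k}{k!}\|\mu_{[k]}\|_F^2=\iint e^{aw^Tw'}d\mu(w)\,d\mu(w').$$

By the Cauchy–Schwarz inequality,

$$\|(\mu*\mu')_{[k]}\|_F^2\le2^k\sum_j\binom kj\|\mu_{[j]}\|_F^2\,\|\mu'_{[k-j]}\|_F^2.$$

It follows that $|\mu*\mu'|_a\le|\mu|_{2a}|\mu'|_{2a}$. Direct calculation gives, for small $c_1$,

$$|\xi-\delta_0|_{32}^2=|\xi|_{32}^2-1=\{1-(32b/K)^2\}^{-1/2}\exp\Big(\frac{32b^2}{K-32b}\Big)-1\le Cb^2,$$

$$|\phi_\nu|^2_{32}=(1-32^2\nu^2)^{-d/2}\le2,\qquad|p_1\zeta+b\delta_0|_{32}^2\le Cb^2e^{K}.$$

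If $\Theta$ is uniform on the unit sphere, then

$$|\omega|_{32}^2\le e^4Ee^{32Y\Theta_1}\le e^4\exp\big[\min\{32Y,(32Y)^2/(2d)\}\big]\le e^{4+K}.$$

Here the first entry of the minimum is used for $d\le K$ and the second for $d>K$. Combining these bounds gives $|\Xi|_8\le Cbe^K$. The moments of $\Xi$ vanish up to order $2K$, so $|\Xi|_1\le8^{-K}|\Xi|_8\le Cbe^{-K}$. Since $P_1\ge p_*\phi_1$,

$$n\chi^2(P_2,P_1)\le n|\Xi|_1^2/p_*\le Cc_1^2Ne^{-2K}\le1$$

for small $c_1$. The proportions, means and covariances differ by $b$, $b/\sqrt K$ and $b/K$. Le Cam's two-point bound now gives all the terms involving $\Psi$.

*The parametric terms.* Take $\varepsilon=0$ and vary the null in a linear space of dimension $D$:

- for $\ell_u$, vary the mean, with $D=d$;
- for $\ell_F$, vary $\Sigma_0-I$ over the symmetric matrices, with $D=d(d+1)/2$;
- for $\ell_{op}$, vary $\Sigma_0-I$ over the matrices $e_1y^T+ye_1^T$, with $D=d$.

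The last matrices have rank at most two, so their two norms are comparable. A ball of radius $t\le1/2$ contains $4^D$ points that are $t/4$ apart, and the Kullback–Leibler divergences between the corresponding laws are at most $Ct^2$. Fano's inequality with $t^2=c\{(D/n)\wedge1\}$ completes the proof. ∎

### 5.2. Proof of Theorem 2.2 and Theorem 3.1(ii)

Lemmas 5.1–5.5 are proved in the Appendix. The first concerns the distance.

**Lemma 5.1.** *If $\mathcal C$ is a pointwise measurable class of VC dimension $V\ge1$, then for $x\ge0$ we have $\rho_{\mathcal C}(P_n,P)\le C\sqrt{(V+x)/n}$ with probability at least $1-e^{-x}$. If $g\ge0$ and $\{g>y\}\in\mathcal C$ for all $y>0$, then for any probability measures $P,P'$,*

$$|Pg-P'g|\le7\,(Pg^5\vee P'g^5)^{1/5}\rho_{\mathcal C}(P,P').\tag{5.4}$$

The second turns smoothness into a bound on small balls.

**Lemma 5.2.** *Let $\alpha<2m$ and $\vartheta\in\mathcal F_0$. Then $b_K(\vartheta)^2\le C\Psi(K)$. If $d\ge4m$, then for all $a\in\mathbb R^d$ and $r>0$,*

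$$Ee^{-\|W-a\|^2/(2r^2)}\le A(2r^2/d)^{\alpha/2}.\tag{5.5}$$

Next we build functions that isolate the null. With $U_{K-1}$ the Chebyshev polynomial of the second kind, let

$$Q_K(z)=K^{-2}z\,U_{K-1}^2(\sqrt z),\qquad F_K(y)=Q_K\big(e^{-y/(8mK^2)}\big),\qquad\psi(x)=F_K(x^2).$$

Note that $Q_K$ is a polynomial of degree $K$ with no constant term.

**Lemma 5.3.** *For $y\ge0$, with constants depending only on $m$,*

$$0\le F_K(y)\le1\wedge(8m/y),\qquad c(1\wedge y)\le1-F_K(y)\le y.$$

*Also $|\psi''|\le C$, and $\psi'(x_0)\le-c$ for some $x_0=x_0(K)\in(0,1)$.*

Call a positive semidefinite matrix $M$ *admissible at level $K$* if $\|M\|\le K$ and $\|M\|_F\le K^{3/2}$. For example, $\Pi/r_K^2$ is admissible for every orthogonal projection $\Pi$. A *window of level $K$* is a function

$$f_{M,a}(w)=F_K\big((w-a)^TM(w-a)\big)$$

with $M$ admissible. For $0\preceq S\preceq I/2$, put

$$\varphi_{S,a}(w)=e^{-(w-a)^TS(w-a)/2},\qquad\varphi^\circ_{S,a}(x)=\det(I-S)^{-1/2}e^{-(x-a)^TS(I-S)^{-1}(x-a)/2}.$$

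Gaussian integration gives $E\varphi^\circ_{S,a}(w+Z)=\varphi_{S,a}(w)$. We extend the map $\varphi\mapsto\varphi^\circ$ by linearity.

**Lemma 5.4.** *A product $h$ of at most $2m$ windows of level $K$ can be written as $\sum_lc_l\varphi_{S_l,a_l}$, where $\sum_l|c_l|\le9^{2mK}$, $\|S_l\|\le1/2$ and $\|S_l\|_F^2\le K/4$. There is $C_1=C_1(m)$ such that for all probability measures $\mu_1,\mu_2$,*

$$|\mu_1h-\mu_2h|\le e^{C_1K}\rho(\phi_1*\mu_1,\phi_1*\mu_2).$$

For $\vartheta_i=(\varepsilon_i,u_i,\Sigma_i,G_i)\in\mathcal F$, $i=1,2$, write $P_i=P_{\vartheta_i}$ and $p_i=1-\varepsilon_i$. We aim at bounds of the form

$$|\varepsilon_1-\varepsilon_2|+\sqrt K\,\|\Sigma_1^{-1/2}(u_2-u_1)\|+K\,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\le CB.\tag{5.6}$$

Let $\rho_*(P,P')$ be the supremum of $|P(H)-P'(H)|$ over open halfspaces $H$. A one-dimensional Fourier argument gives the following.

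**Lemma 5.5.** *Let $B=b_K^*(\vartheta_1)+b_K^*(\vartheta_2)+e^{17K}\rho_*(P_1,P_2)$. If $B\le c$, then (5.6) holds with the operator norm in place of $\|\cdot\|_F$. The constants depend only on $\varepsilon_0$.*

This bound gains nothing from the dimension. The next one does, and it is the core of the proof.

**Lemma 5.6.** *There are $C_0\ge1$ and $c_0,C>0$, depending only on $m$ and $\varepsilon_0$, such that (5.6) holds whenever*

$$B:=b_K(\vartheta_1)+b_K(\vartheta_2)+e^{C_0K}\rho(P_1,P_2)\le c_0.$$

*Proof.* For $d<4m$ this follows from Lemma 5.5, because $\rho_*\le\frac43\rho$ and $\|\cdot\|_F\le\sqrt d\,\|\cdot\|$. Now let $d\ge4m$.

An affine change of coordinates only rotates the $G_i$, so it preserves both sides of (5.6). Diagonalize $\Sigma_1$ and $\Sigma_2$ simultaneously, and rescale each coordinate so that the smaller of its two variances is one. Then

$$\Sigma_i=I+\Delta_i,\qquad\Delta_i\succeq0,\qquad\Delta_1\Delta_2=0.$$

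Thus $P_i=\phi_1*\mu_i$, where $\mu_i$ is the law of $\xi_i+\theta_i\Sigma_i^{1/2}W_i$ and $\xi_i\sim N(u_i,\Delta_i)$ is independent of $(\theta_i,W_i)$. Let $\Pi$ be the projection onto $\ker\Delta_1$, so that $\Pi\Delta_2=\Delta_2$. Write $r=r_K$ and $u=u_2-u_1$.

*Step 1: a rough bound on the traces.* Let $j_0$ be a large integer and $r'=r_{j_0K}$, so that $r'^2\le r^2/j_0$. Take $C_0=\max(17,C_1j_0)$ and $c_0\le p_*/2$.

The window $h=f_{\Pi/r'^2,u_1}$ of level $j_0K$ satisfies $h(\xi_1)=1$, so $\mu_1h\ge p_*$. By Lemma 5.4, $\mu_2h\ge p_*/2$. Put $r_*^2=32mr'^2/p_*$. By Lemma 5.3, $h\le p_*/4$ outside the set $\{\|\Pi(w-u_1)\|\le r_*\}$. This set therefore has $\mu_2$-measure at least $p_*/4$. Since $\mu_2$ is a mixture of translates of $N(0,\Delta_2)$,

$$\frac{p_*}4\le\sqrt e\,\sup_aEe^{-\|\Delta_2^{1/2}Z-a\|^2/(2r_*^2)}=\sqrt e\,\det(I+\Delta_2/r_*^2)^{-1/2}\le\sqrt e\,(1+\operatorname{tr}\Delta_2/r_*^2)^{-1/2}.$$

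Hence $\operatorname{tr}\Delta_2\le Cr^2/j_0$, with $C$ independent of $j_0$. The same holds for $\Delta_1$ by symmetry. Fix $j_0$ so that both traces are at most $r^2/(48m)$.

*Step 2: the covariance.* Let $\Lambda_i=(f_{I/r^2,u_i})^m$. By Lemma 5.3,

$$\Lambda_i(w)\le C\min\{1,(r/\|w-u_i\|)^{2m}\},\qquad1-\Lambda_i(w)\le m\|w-u_i\|^2/r^2.\tag{5.7}$$

Let $h$ be $\Lambda_i$, $\Lambda_if$ or $\Lambda_i(1-f)$, where $f$ is a window of level $K$. Since $\Sigma_j\succeq I$, conditioning on $\xi_j$ shows that the nonnull part of $\mu_jh$ is at most $Cb_K(\vartheta_j)$. Lemma 5.4 then gives

$$|p_1Eh(\xi_1)-p_2Eh(\xi_2)|\le CB.\tag{5.8}$$

Let $M$ be admissible with $M\Delta_1=0$, and take $h=\Lambda_2(1-f_{M,u_1})$. Then $h(\xi_1)=0$, so $Eh(\xi_2)\le CB$.

Put $Y=(\xi_2-u_1)^TM(\xi_2-u_1)$. This is a sum of squares of normal variables, so $EY^2\le3(EY)^2$. By the Paley–Zygmund inequality, $Y\ge EY/2$ with probability at least $1/12$. By (5.7) and Step 1, $\Lambda_2(\xi_2)<1/2$ with probability at most $1/24$. Lemma 5.3 now shows that $Eh(\xi_2)\ge c(1\wedge EY)$. If $c_0$ is small, we conclude that

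$$\operatorname{tr}(M\Delta_2)+u^TMu=EY\le CB.\tag{5.9}$$

Apply (5.9) with $M=K\Delta_2/\|\Delta_2\|_F$, with $M=\Pi/r^2$, and with $M=Kvv^T$ for $v=\Pi u/\|\Pi u\|$. A choice with a zero denominator is not needed. Then exchange the two indices and use $I-\Pi$ in place of $\Pi$. We obtain

$$K\|\Delta_i\|_F\le CB,\qquad\operatorname{tr}\Delta_i\le CBr^2,\qquad K\|u\|^2\le CB.\tag{5.10}$$

The first inequality bounds the covariance term of (5.6).

*Step 3: the proportion and the mean.* Since $r^2\ge1/K$, (5.7) and (5.10) give $E\{1-\Lambda_1(\xi_i)\}\le CB$ for $i=1,2$. So (5.8) with $h=\Lambda_1$ gives $|p_1-p_2|\le CB$.

If $u\ne0$, let $v=u/\|u\|$ and $V_i=\sqrt Kv^T(\xi_i-u_1)$. The function $f(w)=\psi(x_0+\sqrt Kv^T(w-u_1))$ is a window of level $K$. Using (5.8) with $h=\Lambda_1f$ and the two bounds just obtained,

$$|E\psi(x_0+V_1)-E\psi(x_0+V_2)|\le CB.$$

We have $EV_1=0$ and $EV_2=\sqrt K\|u\|$, while $EV_i^2\le CB$ by (5.10). Taylor's formula and Lemma 5.3 give $\sqrt K\|u\|\le CB$. ∎

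We can now bound the risk of $\hat\vartheta$. Let $\vartheta\in\mathcal F_0$ be the truth, and put $\rho_0=\rho(P_\vartheta,P_n)$ and $\hat\rho=\rho(P_{\hat\vartheta},P_n)$. The sets defining $\rho$ have VC dimension at most $(d+1)(d+2)/2$, so Lemma 5.1 gives $E\rho_0^4\le C\delta^4$.

Fix $K$, and put $t=b_K(\vartheta)+\delta e^{2C_0K}$ and $\bar K=K\vee\hat K$. We use the inequality $e^{C_0\bar K}x\le\delta e^{2C_0\bar K}/2+x^2/(2\delta)$ with $x=\rho_0$ and $x=\hat\rho$. It shows that the quantity $B$ of Lemma 5.6, for the pair $(\vartheta,\hat\vartheta)$ at level $\bar K$, satisfies

$$B\le\mathcal J(\vartheta,K)+\mathcal J(\hat\vartheta,\hat K)\le3\mathcal J(\vartheta,K)=3(t+\rho_0^2/\delta).$$

Suppose that $t\le c_0/6$. Then Lemma 5.6 applies outside the event $\{\rho_0^2/\delta>c_0/6\}$, which has probability at most $C\delta^2$. All the losses are at most one and $K\delta\le t$, so

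$$E(\hat\varepsilon-\varepsilon)^2+K\,E\ell_u+K^2E\ell_F\le Ct^2.\tag{5.11}$$

By Lemma 5.2 and (5.1), there is a constant $K_0$ with $b_{K_0}\le c_0/12$ on $\mathcal F_0$. Take $K=K_0\vee\lfloor L_2/(8C_0)\rfloor$, which is of order $L_2$. Then

$$\delta^2e^{4C_0K}\le C\delta^2e^{L_2/2}\le C\delta^2(e+\delta^{-2})^{1/2}.$$

So $t\le c_0/6$ if $\delta$ is below a small constant, and $t^2\le C(\Psi(L_2)+\delta^2)$ by (5.2). The claims follow from (5.11). For larger $\delta$ they are trivial. ∎

### 5.3. Proof of Theorem 2.3 and the rest of Theorem 3.1

Let $n^\kappa\le d\le n^{1-\kappa}$. We may assume that $n$ is large. Put

$$\bar\eta=\eta d^{-\alpha/4}=\sqrt{N/n},\qquad\tau=\bar\eta+\sqrt{d/n},\qquad\kappa'=\kappa\min(\alpha/4,1/2).$$

Then $\tau\le2n^{-\kappa'}$. Fix an integer $m>\max(2,\alpha/2,1/\kappa')$. The next two lemmas are proved in the Appendix.

**Lemma 5.7.** *From the first half of the sample one can compute an invertible affine map with the following property. Uniformly over $\mathcal F_0$, with probability at least $1-Cn^{-4}$, it takes the null distribution to $N(u,\Sigma)$, where $\Sigma=I+\Delta$ and*

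$$\|u\|+\|\Delta\|+|\operatorname{tr}\Delta|/\sqrt d\le C\tau.\tag{5.12}$$

Apply this map to the second half of the sample, and condition on a first half for which (5.12) holds. The transformed observations have a law $P$ in $\mathcal F_0$. Write

$$p=1-\varepsilon,\qquad f_0=f_{I/r_K^2,0},\qquad\mathcal L=u^T\nabla+\tfrac12\operatorname{tr}(\Delta\nabla^2).$$

**Lemma 5.8.** *Let $K\le\log n$ and $1\le k\le m$. Let $h$ be $f_0^j$ or $f_0^j(w)\psi(x+\sqrt Kv^Tw)$, where $m\le j<2m$, $|x|\le1$ and $\|v\|=1$. Then $P(h^\circ)^2\le e^{CK}$ and*

$$\Big|Ph^\circ-p\sum_{l<k}\frac{(\mathcal L^lh)(0)}{l!}\Big|\le C\Psi(K)^{1/2}+e^{CK}(\tau^k+\tau\bar\eta).$$

*The proportion.* Let

$$q(z)=\sum_{j=m}^{2m-1}\binom{2m-1}jz^j(1-z)^{2m-1-j},\qquad h_0=q(f_0).$$

The polynomial $q$ is divisible by $z^m$, so Lemma 5.8 applies to $h_0$ by linearity. Also $1-q$ is divisible by $(1-z)^m$, so $h_0(w)=1+O(\|w\|^{2m})$ near the origin. Hence $(\mathcal L^lh_0)(0)=0$ for $1\le l<m$.

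Estimate $p$ by the sample mean of $h_0^\circ$, truncated to $[0,1]$. By Lemma 5.8 with $k=m$, and since $\tau^{2m}\le C/n$, the mean squared error is at most

$$C\Psi(K)+e^{CK}(1+\tau^2N)/n.$$

Take $K=\lceil cL\rceil$ with $c$ so small that $e^{CK}\le C'e^{\kappa'L}\le C''n^{\kappa'}$. By (5.1) and (5.2), the bound is at most $C(\Psi(L)+1/n)$. Failure of (5.12) adds $O(n^{-4})$. This proves Theorem 3.1(iii).

*The null parameters.* For a unit vector $v$, put

$$h_{1,v}=f_0^m\{\psi(x_0+\sqrt Kv^Tw)-\psi(x_0-\sqrt Kv^Tw)\},\qquad h_{2,v}=f_0^m\{1-\psi(\sqrt Kv^Tw)\}.$$

Both functions vanish at the origin. The first is odd and the second is even, so

$$(\mathcal Lh_{1,v})(0)=2\psi'(x_0)\sqrt K\,v^Tu,\qquad(\mathcal Lh_{2,v})(0)=-\tfrac12\psi''(0)K\,v^T\Delta v.$$

By Lemma 5.3, $|\psi'(x_0)|$ and $|\psi''(0)|$ are bounded away from zero.

Let $\mathcal V$ be a $1/4$-net of the unit sphere with at most $9^d$ points. Estimate $Ph^\circ$, for $h=h_0$ and for $h=h_{1,v},h_{2,v}$ with $v\in\mathcal V$, by the median of the means of $Cd$ disjoint blocks of equal size. By the inequalities of Chebyshev and Hoeffding, all these estimates are within $e^{CK}\sqrt{d/n}$ of their targets with probability at least $1-e^{-d}$. By Lemma 5.8 with $k=2$, we then know $p$, $p\sqrt Kv^Tu$ and $pKv^T\Delta v$ up to an error $Ct$, where

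$$t=\Psi(K)^{1/2}+e^{CK}\big(\tau^2+\sqrt{d/n}\big).$$

Take $K=\lceil cL_1\rceil$ with $c$ so small that $e^{2CK}\le C'e^{\kappa'L_1}$. Since $\tau^4\le Cn^{-2\kappa'}(N+d)/n$, (5.1) and (5.2) give $t^2\le C(\Psi(L_1)+d/n)=o(1)$.

Dividing by the estimate of $p$ gives estimates of $v^Tu$ and $v^T\Delta v$ with errors at most $Ct/\sqrt K$ and $Ct/K$, for all $v\in\mathcal V$. Choose a vector $\hat u$ and a symmetric matrix $\hat\Delta$ that fit these values best in the maximum norm over $\mathcal V$. Since $\mathcal V$ is a $1/4$-net, $\|\hat u-u\|\le Ct/\sqrt K$ and $\|\hat\Delta-\Delta\|\le Ct/K$. Now undo the affine map. The losses are invariant and the exceptional events have probability $O(n^{-4})$, which proves Theorem 2.3.

*The last assertions of Theorem 3.1.* For bounded $d$, use (ii) if $N\ge1$, and the estimator $0$ otherwise. Now let $N\ge n^\kappa$, so that $L\asymp\log n$. If $d\le n^{\kappa/4}$, then $L_2\asymp L$ and $d^2/n\le C\Psi(L)$, and we use (ii). If $n^{\kappa/4}<d\le n^{1-\kappa}$, we use (iii) with $\kappa/4$ in place of $\kappa$. ∎

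### 5.4. Proof of Theorem 3.2

For the upper bound, standardize as in Lemma 5.7. Let $t=C\sqrt{d\log n}$ with $C$ large, and let $X\sim N(y,\Sigma)$. Bernstein's inequality for $Z^T\Sigma Z$ and the normal tail bound for $y^T\Sigma^{1/2}Z$ show that, with probability at least $1-n^{-4}$,

$$\big|\|X\|^2-d-\|y\|^2\big|\le\|y\|^2/2+t.$$

Estimate $\varepsilon$ by the fraction of the second half of the sample with $\|X\|^2>d+2t$. A null observation is counted with probability at most $n^{-4}$. A nonnull observation whose center $y=u+\Sigma^{1/2}W$ has $\|y\|^2>6t$ is missed with probability at most $n^{-4}$. By (5.5), the bias is at most $C\eta(\log n/d)^{\alpha/4}+n^{-4}$. The variance is at most $C\eta/n$. This gives the upper bound.

For the lower bound, let $P_1$ have null $\phi_1$, proportion $\eta/2$ and $G=\phi_s$, with $s$ large. Put $\nu^2=\kappa\log n/(2d)$ and $b=c_1\eta\nu^{\alpha/2}$, and let

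$$P_2=P_1+b\,\phi_1*(\phi_\nu-\delta_0).$$

The proportion of $P_2$ is $\eta/2+b$. As in Section 5.1, both laws lie in $\mathcal F_0$ for small $c_1$. Moreover,

$$n\chi^2(P_2,P_1)\le Cnb^2(1-\nu^2)^{-d/2}\le CN(\log n)^{\alpha/2}n^{\kappa/2}\to0.$$

Hence $R^\varepsilon\ge cb^2$. Finally, keep $G=\phi_s$ and compare the proportions $\eta$ and $\eta-c\sqrt{\eta/n}$. The $\chi^2$-distance is $O(1/n)$ even if $\theta$ is observed, so $R^\varepsilon\ge c\eta/n$. ∎

## APPENDIX

### A.1. Proof of Lemma 5.1

We use the following theorem of Li, Long and Srinivasan (2001). There is a universal $C$ such that for $a,\pi\in(0,1)$ and $\lambda\in(0,1/2]$, if

$$n\ge C(a^2\lambda)^{-1}\{V\log(1/\lambda)+\log(1/\pi)\},$$

then with probability at least $1-\pi$,

$$|P_n(D)-P(D)|\le a\{P_n(D)+P(D)+\lambda\}\qquad\text{for all }D\in\mathcal C.$$

The conclusion is trivial for $a\ge1$. Apply the theorem for every $j\ge1$, with $\lambda=2^{-j}$, $\pi=e^{-x-j}$ and $a^2=C2^j\{(V+1)j+x\}/n$.

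For $y\ge z\ge0$ we have

$$\tfrac34(y-z)\le y^{1/4}(y^{3/4}-z^{3/4})\le y-z.\tag{A.1}$$

If $P_n(D)\vee P(D)\in(\lambda,2\lambda]$, it follows that

$$|P_n(D)^{3/4}-P(D)^{3/4}|\le5a\lambda^{3/4}\le C2^{-j/4}\sqrt{j(V+x)/n}.$$

A union bound over $j$ proves the first claim.

For the second claim, put $\Lambda^5=Pg^5\vee P'g^5$. By (A.1) and Markov's inequality,

$$|P(g>y)-P'(g>y)|\le\tfrac43\rho_{\mathcal C}(P,P')\min\{1,(\Lambda/y)^{5/4}\}.$$

Integrating over $y>0$ gives (5.4). ∎

### A.2. Proof of Lemma 5.2

We always have $b_K^*\le C\eta K^{-\alpha/2}$, which settles the case $d<4m$. For $d\ge4m$,

$$E\|Z\|^{-2m}=\prod_{j=1}^m(d-2j)^{-1}\le(2/d)^m.$$

The left side of (5.5) equals $E\{e^{-ia^TZ/r}\hat G(Z/r)\}$, which is at most $Ar^\alpha E\|Z\|^{-\alpha}$. Jensen's inequality gives (5.5). Hence every ball of radius $r$ has $G$-measure at most $C(r^2/d)^{\alpha/2}$. Integrating over level sets,

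$$b_K\le C\eta(r_K^2/d)^{\alpha/2}\int_0^1y^{-\alpha/(2m)}dy\le C\Psi(K)^{1/2}.\qquad∎$$

### A.3. Proof of Lemma 5.3

Put $\lambda=1/(8mK^2)$, and write $z=e^{-\lambda y}=\cos^2t$ with $t\in[0,\pi/2)$. Let $J$ be the difference of two independent copies of the sum of a uniform variable on $\{0,\dots,K-1\}$ and an independent Bernoulli$(1/2)$ variable. Then $|J|\le K$, $EJ^2=(K^2+2)/6$, and

$$F_K(y)=Q_K(\cos^2t)=\Big(\frac{\sin Kt}{K\tan t}\Big)^2=E\cos(2Jt).$$

The first pair of inequalities follows from $\tan^2t=e^{\lambda y}-1\ge\lambda y$. Next,

$$1-F_K(y)=2E\sin^2(Jt)\le K^2\sin^2t\le y.$$

If $Kt\le\pi/2$, then $1-F_K(y)\ge cK^2t^2\ge cK^2(1-e^{-\lambda y})\ge c(1\wedge y)$. If $Kt>\pi/2$, then $F_K(y)\le4/\pi^2$. This proves the second pair. The point $x_0$ is given by the mean value theorem on $[0,1]$.

Finally, take $y=x^2$. Since $\lambda x^2z\le1-z$,

$$|\psi''(x)|=\big|4\lambda^2x^2z^2Q_K''(z)+(4\lambda^2x^2-2\lambda)zQ_K'(z)\big|\le\lambda\{4z(1-z)|Q_K''(z)|+6|Q_K'(z)|\}.$$

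Markov's inequality for polynomials gives $|Q_K'|\le2K^2$ on $[0,1]$. The second derivative of $Q_K(\cos^2t)$ in $t$ equals $4z(1-z)Q_K''-2\cos(2t)Q_K'$, and it is at most $4K^2$ in absolute value. So $|\psi''|\le C\lambda K^2\le C$. ∎

### A.4. Proof of Lemma 5.4

The recursion for $U_k$ shows that the absolute values of its coefficients sum to at most $3^k$. For $Q_K$ the sum is therefore at most $9^K$. After expanding the product, each term is a coefficient times

$$\exp\Big\{-\sum_ij_i(w-a_i)^TM_i(w-a_i)/(8mK^2)\Big\},\qquad1\le j_i\le K.$$

Completing the square writes this as $c'\varphi_{S,a}$, with $0<c'\le1$ and $S=\sum_ij_iM_i/(4mK^2)$. Admissibility gives the stated bounds on $S$.

Let $s_1,\dots,s_d\in[0,1/2]$ be the eigenvalues of $S$. For every $w$,

$$E\varphi^\circ_{S,a}(w+Z)^5\le\prod_i\{(1-s_i)^4(1+4s_i)\}^{-1/2}\le e^{6\|S\|_F^2}\le e^{2K}.$$

The level sets of $\varphi_{S,a}^\circ$ are defined by quadratic inequalities, and $\mu_i\varphi_{S,a}=(\phi_1*\mu_i)\varphi^\circ_{S,a}$. Apply (5.4) to each term. ∎

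### A.5. Proof of Lemma 5.5

A projection $v^TX$ follows the model (1.1) with $d=1$, and projecting increases neither $b_K^*$ nor $\rho_*$. The norms in the conclusion are suprema over $v$ of their one-dimensional versions. So we may take $d=1$. It suffices to standardize by the smaller variance, so let the two nulls be $N(0,1)$ and $N(u,1+\Delta)$ with $\Delta\ge0$.

For $t\in[2\sqrt K,4\sqrt K]$, put

$$h_t(w)=e^{itw-w^2/4},\qquad g_t(x)=\sqrt2\,e^{t^2+2itx-x^2/2}.$$

Then $Eg_t(w+Z)=h_t(w)$ and $\int|g_t'|\le Ce^{17K}$. Integration by parts gives $|P_1g_t-P_2g_t|\le CB$.

Also $h_t(w)=Ee^{iTw}$ with $T\sim N(t,1/2)$, and $T<\sqrt K$ has probability at most $e^{-K}$. So the nonnull part of $P_ig_t$ is at most $b_K^*(\vartheta_i)$ in absolute value. Evaluating the null parts, we get

$$\big|p_1-p_2z_0e^{iu't-\Delta't^2/2}\big|\le CB,\tag{A.2}$$

where

$$u'=\frac{u}{1+\Delta/2},\qquad\Delta'=\frac{\Delta}{1+\Delta/2},\qquad z_0=(1+\Delta/2)^{-1/2}e^{-u^2/(4+2\Delta)}.$$

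For small $B$, the principal logarithm of $(p_2z_0/p_1)e^{iu't-\Delta't^2/2}$ is continuous in $t$ and is $O(B)$. Comparing its values at the two endpoints gives $|2iu'\sqrt K-6\Delta'K|\le CB$. Hence $\Delta\le CB/K$, $|u|\le CB/\sqrt K$ and $z_0=1-O(B)$. Now (A.2) gives $|p_1-p_2|\le CB$. ∎

### A.6. Proof of Lemma 5.7

Split the first half of the sample into three parts of nearly equal size, one for each step. After each step the data are standardized by the current estimates. We write $N(u,\Sigma)$, with $\Sigma=I+\Delta$, for the null in the current coordinates, and $P_n$ for the empirical measure of the part in use. All minimizations are to within $1/n$, and a step whose output is undefined returns the identity map. Each statement below holds with probability $1-O(n^{-4})$.

*Step 1.* Minimize $\rho_*(P_\vartheta,P_n)$ over $\mathcal F_0$. By Lemma 5.1 with $x=d$, the fitted law is within $C\sqrt{d/n}=o(1)$ of the truth in $\rho_*$. Apply Lemma 5.5 with $K$ a large constant. After standardization, $\|u\|+\|\Delta\|\le1/10$.

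*Step 2.* Let $w_s(x)=e^{-s\|x\|^2/2}$. Its integral under $N(y,\Sigma)$ is

$$\det(I+s\Sigma)^{-1/2}\exp\{-s\,y^T(I+s\Sigma)^{-1}y/2\}.$$

Let $D(s)$ be the value at $y=u$. For $1\le s\sqrt d\le80$, expanding the determinant and using (5.5) give

$$\log D(s)=-\frac d2\log(1+s)-\frac s2\operatorname{tr}\Delta+O(\|u\|+\|\Delta\|),\qquad Pw_s=D(s)\{p+O(\bar\eta)\}.\tag{A.3}$$

For $s\sqrt d\in\{1,2\}$, put $g=w_s/D(s)$. Since $w_s^{40}=w_{40s}$, (A.3) gives $Pg^{40}\le C$. Markov's inequality for the eighth moment of $(P_n-P)g^5$ then gives $P_ng^5\le C$.

Let $H$ be a halfspace or $\mathbb R^d$. The level sets of $g1_H$ are intersections of centered balls with $H$, and these form a class of VC dimension $O(d)$. By Lemma 5.1,

$$\sup_H|(P_n-P)(g1_H)|\le C\sqrt{d/n}.\tag{A.4}$$

Take $s=d^{-1/2}$. Multiplying the null density by $g$ gives the density of $N(u_s,\Sigma_s)$, where

$$\Sigma_s^{-1}=\Sigma^{-1}+sI,\qquad\Sigma_s^{-1}u_s=\Sigma^{-1}u.\tag{A.5}$$

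By (A.3) and (A.4), the observable probability measure $H\mapsto P_n(w_s1_H)/P_nw_s$ is within $C\tau$ of $N(u_s,\Sigma_s)$ in $\rho_*$. Fit a normal law to it in that distance. By Lemma 5.5 with $K=1$ and $\varepsilon_1=\varepsilon_2=0$, the fit estimates $(u_s,\Sigma_s)$ with error $O(\tau)$. Solving (A.5) for $(u,\Sigma)$ is a Lipschitz operation in this range. After standardization, $\|u\|+\|\Delta\|\le C\tau$.

*Step 3.* In the new coordinates, (A.3) and (A.4) give

$$\log P_nw_s+\frac d2\log(1+s)=\log p-\frac s2\operatorname{tr}\Delta+O(\tau),\qquad s\sqrt d\in\{1,2\}.$$

Subtracting the two equations eliminates $p$ and yields an estimate $\hat t$ with $|\hat t-\operatorname{tr}\Delta|\le C\tau\sqrt d$. Divide the data by $(1+\hat t/d)^{1/2}$. This replaces $\Delta$ by $\{\Delta-(\hat t/d)I\}/(1+\hat t/d)$. Since $\hat t/d=O(\tau)$, (5.12) follows. ∎

### A.7. Proof of Lemma 5.8

Expand $h$ as in Lemma 5.4. Each term $\varphi=\varphi_{S,a}$ has $\|a\|\le1$ and $S=sI+s'vv^T$, where $0\le s'\le1/2$ and $c(Kd)^{-1/2}\le s\le\sqrt{K/d}$. Put $D=S^{1/2}\Delta S^{1/2}$. By (5.12),

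$$\|D\|\le C\tau,\qquad|\operatorname{tr}D|+\|D\|_F\le C\tau\sqrt K.\tag{A.6}$$

The law $P$ is a mixture of translates of $N(0,\Sigma)$, and $S(I-S)^{-1}\succeq S$. Therefore

$$P(\varphi^\circ)^2\le\det(I-S)^{-1}\det(I+2S\Sigma)^{-1/2}\le\exp(-\operatorname{tr}D+C\|S\|_F^2)\le e^{CK}.$$

Together with the bound on the coefficients, this proves the first claim.

For real $z$ with $|z|\,\|\Delta\|<1$, put $\Phi(z,w)=E\varphi^\circ(w+zu+(I+z\Delta)^{1/2}Z)$. Then $\Phi(0,w)=\varphi(w)$ and $\partial_z\Phi=\mathcal L\Phi$. With $y=S^{1/2}(w-a)$, Gaussian integration gives

$$\Phi(z,w)=\det(I+zD)^{-1/2}\exp\big\{-\tfrac12(y+zS^{1/2}u)^T(I+zD)^{-1}(y+zS^{1/2}u)\big\}.$$

The right side is holomorphic on the complex disc $|z|\le c/(\tau\sqrt K)$, whose radius exceeds $2$ for large $n$. On this disc, by (A.6) and (5.12), the determinant factor is bounded, $\|zS^{1/2}u\|\le1$ and $\|(I+zD)^{-1}-I\|\le1/4$. So the real part of the quadratic form is at least $\|y\|^2/2-8$, and $|\Phi(z,w)|\le C\varphi(w)^{1/2}$. Cauchy's estimates give

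$$\Big|\Phi(1,w)-\sum_{l<k}\frac{(\mathcal L^l\varphi)(w)}{l!}\Big|\le C(C\tau\sqrt K)^k\varphi(w)^{1/2}.\tag{A.7}$$

Now $P\varphi^\circ=p\,\Phi(1,0)+\varepsilon E\Phi(1,\Sigma^{1/2}W)$. Apply (A.7) to the first term with the given $k$, and to the second with $k=1$. By (5.5),

$$\varepsilon E\varphi(\Sigma^{1/2}W)^{1/2}\le C\eta(sd)^{-\alpha/2}\le C\bar\eta K^{\alpha/4}.$$

Summing over the terms of $h$ gives

$$\Big|Ph^\circ-p\sum_{l<k}\frac{(\mathcal L^lh)(0)}{l!}-\varepsilon Eh(\Sigma^{1/2}W)\Big|\le e^{CK}(\tau^k+\tau\bar\eta).$$

Finally, $0\le h\le f_0^m$ and $\Sigma\succeq I/2$. So $\varepsilon Eh(\Sigma^{1/2}W)\le Cb_K\le C\Psi(K)^{1/2}$ by Lemmas 5.2 and 5.3. ∎
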